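# Perturbing the Ridge Estimate Needs Exponentially Many Samples to Match UCB in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many randomized algorithms for linear bandits perturb the ridge estimate and call a linear maximization oracle. With one Gaussian sample per round, the known regret bound is $\widetilde O(d^{3/2}\sqrt K)$, a factor $\sqrt d$ above that of the Upper Confidence Bound (UCB) algorithm. Kitamura, Liu and Szepesvári (2026) proposed Ensemble Absolute Thompson Sampling (EATS), which keeps the best of $N$ perturbations, and asked how large $N$ must be to close this gap.

We answer this question for all rules that perturb the ridge estimate along one of $N$ fresh random directions. The rule may choose the direction and the step length in any data-dependent way, and may use any regularization parameter. Over arm sequences fixed in advance, the optimal worst-case regret of such rules is
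$$\widetilde\Theta\Big(d\sqrt{K\,(1+d/\ln N)}\Big),$$
and EATS attains it for every $N\ge2$. Matching UCB therefore takes $N=\exp(\widetilde\Theta(d))$ samples. The lower bound holds on a single instance, even for rules that are told the true parameter. For EATS itself, the same rate already holds on the unit ball, and no constant perturbation scale makes polynomial ensembles sufficient on fixed arm sets.

## 1 Introduction

A linear bandit learner has two standard ways to explore. UCB maximizes a reward estimate plus an elliptical bonus. It has the minimax regret $\widetilde O(d\sqrt K)$, but the maximization can be intractable. Thompson Sampling (TS) adds Gaussian noise to the ridge estimate and solves one linear problem, at the price of a factor $\sqrt d$ in the regret bound.

Kitamura et al. (2026) proposed to connect the two by reshaping the perturbation. Their algorithm EATS takes the largest of $N$ absolute perturbations, and its objective converges to that of UCB as $N\to\infty$. They left open which finite $N$ gives the regret of UCB. Their experiments suggested that $N=\mathrm{poly}(d)$ might suffice.

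We show that no such reshaping closes the gap. In Section 4 we define **$N$-diffuse perturbation rules**. Such a rule may draw $N$ random directions, inspect them, and move the ridge estimate by any amount along any one of them. Our main result (Theorem 1) gives one instance on which every such rule has regret $\Omega(d^{3/2}\sqrt{K/\ln(NK)})$. The instance leaves the learner two options. Large perturbations cause regret immediately. Smaller ones let the estimation error steer the pulls, which biases the ridge estimate against the optimal arm by order $\sqrt d$ standard errors.

In Section 5 we prove a matching upper bound for EATS at every ensemble size (Theorem 2). Thus **EATS is optimal in this class, and it needs an exponential ensemble to match UCB**.

The arm set in Theorem 1 changes on a deterministic schedule, so we also treat fixed arm sets, the setting of Kitamura et al. There, EATS has the same regret on the unit ball (Theorem 3). Replacing its scale by any constant still leaves regret $\widetilde\Omega(d^{3/2}\sqrt K)$ for polynomial $N$ (Theorem 4).

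## 2 Related Work

Agrawal and Goyal (2013) and Abeille and Lazaric (2017) proved the $\widetilde O(d^{3/2}\sqrt K)$ bound for TS with inflated variance. Abeille et al. (2025) removed the extra $\sqrt d$ on smooth, strongly convex arm sets. Zhang (2022) removed it by tilting the posterior. Maxima of absolute perturbations were used earlier by Ash et al. (2022) for finite arm sets.

The closest lower bound is due to Hamdi and Bayati (2020). Using changing arm sets, they showed that TS without inflation can have linear regret. They also proposed a data-driven inflation that is minimax optimal under additional conditions. We borrow their plan of first biasing the estimate and then exploiting the bias. Our construction works at all scales at once and against any selection among $N$ samples. In particular, it shows that no data-driven inflation is minimax optimal without additional conditions.

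Three further ideas come from earlier work. Adaptive designs can make least squares err by order $\sqrt d$ standard errors in a fixed direction (Lattimore, 2023); here we must force the learner to produce such a design itself. Hiding a spike behind a ball is the device of Brieden et al. (2001) for oracle lower bounds on radii. The link between regret and tangential exploration on the sphere appears in Rusmevichientong and Tsitsiklis (2010).

Our lower bounds concern a class of algorithms and do not apply to every use of the oracle. Gopalan (2026) obtains $O(d\sqrt K)$ regret on compact arm sets with one oracle call per round. Ensemble sampling (Janz et al., 2026) reuses its noise across rounds and is also outside the scope of our lower bounds.

## 3 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A=\sqrt{x^\top Ax}$. The orthogonal projection onto a subspace $W$ is $P_W$. The letters $c,C$ denote positive absolute constants. Throughout,
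$$L=\ln(NK),\qquad \eta=\sqrt{L/d}.$$

### 3.1 Stochastic Linear Bandits

An instance consists of a parameter with $\|\theta^\star\|\le1$ and a deterministic sequence of compact arm sets $\mathcal A_1,\dots,\mathcal A_K$ in the unit ball of $\mathbb R^d$. In round $k$ the learner pulls $\phi_k\in\mathcal A_k$ and observes $r_k=\phi_k^\top\theta^\star+\varepsilon_k$. Given the past and the learner's current choices, $\varepsilon_k$ is centered and $1$-sub-Gaussian. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_{\phi\in\mathcal A_k}\phi^\top\theta^\star-\phi_k^\top\theta^\star\Big).$$

Let $\mathcal F_{k-1}$ contain everything before round $k$. A round-$k$ quantity is *predictable* if it is $\mathcal F_{k-1}$-measurable. For $\lambda>0$, let
$$\Lambda_k=\lambda I+\sum_{i<k}\phi_i\phi_i^\top,\qquad \hat\theta_k=\Lambda_k^{-1}\sum_{i<k}\phi_ir_i .$$

**Lemma 1** (Abbasi-Yadkori et al., 2011). *Let $\nu\ge1$ and $V_k=\nu I+\sum_{i<k}\phi_i\phi_i^\top$. Then $\sum_{k\le K}\|\phi_k\|_{V_k^{-1}}^2\le2d\ln(1+K)$. Moreover, with probability at least $1-1/K$, for all $k$,*
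$$\Big\|\sum_{i<k}\phi_i\varepsilon_i\Big\|_{V_k^{-1}}^2\le d\ln k+2\ln K.$$

For $\lambda=1$, this event gives
$$\|\hat\theta_k-\theta^\star\|_{\Lambda_k}\le b_k:=1+\sqrt{d\ln k+2\ln K}.\tag{1}$$

### 3.2 Basic Algorithms

EATS with scales $\gamma_k$ draws independent $\xi_k^1,\dots,\xi_k^N\sim\mathcal N(0,I)$ and pulls an arm maximizing the *index*
$$\phi^\top\hat\theta_k+\gamma_k\max_{i\le N}\big|\phi^\top\Lambda_k^{-1/2}\xi_k^i\big|.$$
We always run EATS with $\lambda=1$. The *standard scale* is that of Kitamura et al. (2026) at confidence level $\delta=1/K$:
$$\gamma_k=\frac{\beta_k}{\sqrt{2\ln N}},\qquad \beta_k=1+\sqrt{d\ln((1+k)K)},\qquad N\ge2 .$$
UCB uses the bonus $\beta_k\|\phi\|_{\Lambda_k^{-1}}$ instead. TS uses one signed perturbation.

## 4 Diffuse Perturbation Rules

All of these algorithms act greedily for a displaced ridge estimate. We restrict only how concentrated the direction of the displacement may be.

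**Definition 1.** A learner is an *$N$-diffuse rule* with regularizer $\lambda$ if in every round
$$\phi_k\in\arg\max_{\phi\in\mathcal A_k}\phi^\top\tilde\theta_k,\qquad \tilde\theta_k=\hat\theta_k+t_k\Lambda_k^{-1/2}u_k,$$
where $t_k\in\mathbb R$ is arbitrary and $u_k$ is a unit vector satisfying
$$\mathbb E\big[e^{v^\top u_k}\mid\mathcal F_{k-1}\big]\le N e^{\|v\|^2/(2d)}\qquad\text{for all }v\in\mathbb R^d.\tag{2}$$
The step $t_k$ may depend on $u_k$, and both may depend on the history and on the whole instance.

### 4.1 Properties of Diffuse Rules

**Remark 1 (Examples).** The uniform distributions on the sphere and on $\{\pm d^{-1/2}\}^d$ satisfy (2) with $N=1$. So TS is $1$-diffuse under any inflation, including random, heavy-tailed and data-driven ones.

If $u_k$ is selected in any way from $N$ such directions, then (2) follows by summing over the candidates. This covers EATS, with the sign absorbed in $t_k$. It also covers ranking the $N$ candidate arms by their exact UCB index, and resampling $N$ Gaussian proposals with arbitrary weights. At $N=e^{d/2}$ every unit vector satisfies (2), so the class then contains UCB.

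**Remark 2 (Consequences of diffuseness).** A diffuse direction has little weight on any one line and much weight on any large subspace. The next lemma, proved in Appendix A, is all that we use about it.

**Lemma 2.** *Let $d\ge40$ and $K\ge4$. Every $N$-diffuse rule has the following properties.*

*(a) For predictable $v_k$, we have $|v_k^\top u_k|\le4\eta\|v_k\|$ with probability at least $1-2K^{-4}$.*

*(b) For a fixed subspace $W$ of dimension $m\ge d/4$ and a fixed round $k$, with probability at least $1-Ne^{-d/1100}$,*
$$\|P_W\tilde\theta_k\|\ge\frac{|t_k|}{8}\sqrt{\frac{m}{\operatorname{tr}(P_W\Lambda_k)}}.$$

*(c) Let $A_k$ be predictable $d\times d$ matrices with $\|A_k\|\le1$, and let $d\le n\le K$. With probability at least $1-1/K$, every matrix formed from at most $n$ of the rows $(A_ku_k)^\top$ has operator norm at most $6\eta\sqrt n$.*

### 4.2 Regret Analysis

**Theorem 1.** *Let $N\ge1$, $\lambda>0$, $d\ge C\ln(NK)$ and $K\ge Cd^4$. There is an instance with i.i.d. $\mathcal N(0,1)$ noise on which every $N$-diffuse rule with regularizer $\lambda$ satisfies, with probability at least $1/3$,*
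$$\mathrm{Regret}(K)\ge c\,d^{3/2}\sqrt{\frac{K}{\ln(NK)}}.$$

*Proof.* We first control the estimation error (**Step 1**) and show that large perturbations are costly (**Step 2**). We then show that the remaining perturbations bias the estimate (**Step 3**), after which the optimal arm is never pulled (**Step 4**).

Let $\tau>0$ be a small absolute constant. Constants in $O(\cdot)$ do not depend on $\tau$. We choose $C$ after $\tau$, so that $\eta\le\tau$ and $d$ is as large as needed. Put
$$D=\frac{d}{\eta\sqrt K}\le\frac1{\sqrt{dL}}.$$
The goal is regret $\Omega(\tau^4DK)$. Assume for now that $\lambda\le d$, and let $\nu=\lambda+d\in[d,2d]$.

**The instance.** Take two basis vectors $e_0,e_1$. From the other coordinates form three disjoint coordinate subspaces $X,Y,W$, each of dimension $m=\lfloor(d-2)/3\rfloor\ge d/4$. Set
$$\theta^\star=\tau^3e_0+\tfrac12e_1,\quad n=\lfloor K/4\rfloor,\quad a=\frac{\tau}{\sqrt K},\quad \alpha=\frac{\tau}{\sqrt{dK}},\quad \Gamma=\frac{\tau\sqrt d}{\eta},\quad \rho=4\alpha\Gamma .$$
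There are three stages.

1. The arm sets are singletons. Each basis vector is offered $d$ times, and then $e_1$ is offered $n$ more times.
2. For $n$ rounds the arm set is $\mathcal B\cup\mathcal C$, a paraboloid together with a costly ball:
$$\mathcal B=\big\{\sqrt\nu\,(ae_0+x)-\alpha^{-1}\|x\|^2e_1:\ x\in X,\ \|x\|\le\rho\big\},$$
$$\mathcal C=\big\{y-\tau^2De_1:\ y\in Y,\ \|y\|\le\tfrac12\big\}.$$
3. For the remaining rounds, at least $K/4$ of them, the arm set is $\{\tau De_0\}\cup\{w\in W:\|w\|\le1\}$.

Since $d^{-1/2}\le\eta\le\tau$, we have
$$\sqrt d\le\Gamma\le d,\qquad a+\rho\le5\tau^2\sqrt{d/K},\qquad \rho^2/\alpha\le16\tau^3D.\tag{3}$$
In particular, all arms lie in the unit ball.

Let $k_0$ be the first round of Stage 3. For each round $i<k$ with a pull from $\mathcal B$, let $x_i$ be the parameter of that arm. Let $G_k$ be the matrix with rows $(ae_0+x_i)^\top$. Let $\varepsilon$ and $q$ be the corresponding vectors of noises and of values $\|x_i\|^2/\alpha$. By (3), $\|G_k\|_F\le5\tau^2\sqrt d$.

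**The good event.** The following four statements hold together with probability at least $0.9$.

(E1) Let $h=\sqrt\nu(\hat\theta_{d^2+1}-\theta^\star)$ and $Z=P_Xh$. Then
$$\|h\|=O(\sqrt d),\qquad |e_0^\top h|\le2\tau^3\sqrt d,\qquad d/10\le\|Z\|^2\le d/2 .$$
Indeed, $h\sim\mathcal N(-\lambda\theta^\star/\sqrt\nu,\ (d/\nu)I)$ and $\mathbb E\|Z\|^2\in[d/8,d/3]$.

(E2) After Stage 1, $|e_1^\top\hat\theta_k-\frac12|=O(\sqrt{dL/K})$. To see this, write the normal equations for $k>d^2$ as
$$\Lambda_k(\hat\theta_k-\theta^\star)=\sqrt\nu\,h+\sum_{d^2<i<k}\phi_i\varepsilon_i,\qquad \Lambda_k=\nu I+\sum_{d^2<i<k}\phi_i\phi_i^\top.\tag{4}$$
Now apply Lemma 1, and use $\|e_1\|_{\Lambda_k^{-1}}\le n^{-1/2}$.

(E3) For all $k$, $\|G_k^\top\varepsilon\|=O(\tau^2\sqrt d)$ and $|e_0^\top G_k^\top\varepsilon|=O(\tau)$. This is Doob's inequality, because the two martingales have second moments at most $25\tau^4d$ and $\tau^2$.

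(E4) In every round, Lemma 2(a) holds for $v_k=\Lambda_k^{-1/2}e_0$, and Lemma 2(b) holds for $Y$ and $W$. Lemma 2(c) holds for all $K$ rows, with $A_k=\sqrt\nu P_X\Lambda_k^{-1/2}$ for $k>d^2$ and $A_k=0$ otherwise.

From here on the argument is deterministic.

**Step 1. Bounding the estimation error.** Let $k$ be a round of Stage 2 or $k=k_0$. Let $h_k$ be the projection of $\sqrt\nu(\hat\theta_k-\theta^\star)$ onto $\mathbb Re_0\oplus X$. Among the arms pulled in rounds $d^2<i<k$, only those in $\mathcal B$ have a component in this subspace. Projecting (4) onto it gives
$$(I+G_k^\top G_k)h_k=f_k:=Z+(e_0^\top h)e_0+G_k^\top\varepsilon+\big(e_1^\top\hat\theta_k-\tfrac12\big)G_k^\top q.\tag{5}$$
By (E2) and (3), the last term has norm
$$O\big(\sqrt{dL/K}\cdot\tau^2\sqrt d\cdot\sqrt K\,\tau^3D\big)=O(\tau^5\sqrt d).$$
With (E1) and (E3), this yields
$$\|f_k-Z\|=O(\tau^2\sqrt d),\qquad |e_0^\top f_k|=O(\tau^3\sqrt d),\qquad \|h_k\|\le\|f_k\|\le\sqrt d.\tag{6}$$

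**Step 2. Charging for large perturbations.** Suppose that $|t_k|>\Gamma$ in a round of Stage 2. For $\phi\in\mathcal B$, (3), (6) and $e_1^\top\hat\theta_k\ge0$ give
$$\phi^\top\hat\theta_k\le O(\tau^2d/\sqrt K),\qquad \|\phi\|_{\Lambda_k^{-1}}\le a+\rho+\frac{\rho^2}{\alpha\sqrt n}=O(\tau^2\sqrt{d/K}).$$
Since $|t_k|\ge\sqrt d$, it follows that $\phi^\top\tilde\theta_k\le O(\tau^2)\,|t_k|\sqrt{d/K}$.

For $\mathcal C$, use Lemma 2(b) with $\operatorname{tr}(P_Y\Lambda_k)\le2K$, and note that $\tau^2D=\tau\Gamma\sqrt{d/K}$:
$$\max_{\phi\in\mathcal C}\phi^\top\tilde\theta_k\ge\tfrac12\|P_Y\tilde\theta_k\|-\tau^2D\Big(1+\frac{|t_k|}{\sqrt n}\Big)\ge\Big(\frac1{46}-2\tau\Big)|t_k|\sqrt{d/K}.$$
So the learner pulls from $\mathcal C$. In other words, **every pull from $\mathcal B$ has $|t_k|\le\Gamma$**.

The arm of $\mathcal B$ with $x=0$ has positive mean, so each pull from $\mathcal C$ has regret at least $\tau^2D/2$. If there are at least $n/2$ such pulls, we are done. We may therefore assume that $\mathcal B$ is pulled at least $n/2\ge K/10$ times.

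**Step 3. Accumulating the bias.** Consider a pull from $\mathcal B$ in round $k$. By (E2) and $|t_k|\le\Gamma\le d$, we have $e_1^\top\tilde\theta_k\in[\frac14,1]$. Write
$$\sqrt\nu P_X\tilde\theta_k=z_k+y_k,\qquad z_k=P_Xh_k,\qquad y_k=t_kA_ku_k .$$
The learner maximizes $x^\top(z_k+y_k)-(e_1^\top\tilde\theta_k)\|x\|^2/\alpha$ over $\|x\|\le\rho$. The unconstrained maximizer has norm at most $2\alpha(\sqrt d+\Gamma)\le\rho$. Hence
$$x_k=\alpha_k(z_k+y_k)\qquad\text{for some }\alpha_k\in[\alpha/2,2\alpha].\tag{7}$$

By Lemma 2(c), the matrix with rows $y_k^\top$ has norm at most $6\eta\Gamma\sqrt K=6\tau\sqrt{dK}$. By (6), the matrix with rows $z_k^\top$ has norm at most $\sqrt{dK}$. Therefore
$$\|G_k\|\le a\sqrt K+2\alpha(1+6\tau)\sqrt{dK}=O(\tau).$$
Inserting this into (5) and using (6) shows that the error barely moves:
$$\|h_k-Z\|=O(\tau^2\sqrt d)\qquad\text{throughout Stage 2 and at }k=k_0.\tag{8}$$
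In particular, $z_k^\top Z\ge d/20$. Summing (7) over the pulls from $\mathcal B$ gives
$$\sum_kx_k^\top Z\ \ge\ \frac K{10}\cdot\frac\alpha2\cdot\frac d{20}-2\alpha\sqrt K\cdot6\tau\sqrt{dK}\cdot\sqrt d\ \ge\ \frac{\alpha Kd}{500}.$$

Now take the $e_0$-coordinate of (5) at $k_0$, and write $G=G_{k_0}$. Since $a\alpha Kd=\tau^2\sqrt d$, (6) and (8) give
$$e_0^\top h_{k_0}=e_0^\top f_{k_0}-a\sum_kx_k^\top Z-e_0^\top G^\top G(h_{k_0}-Z)\le-\frac{\tau^2\sqrt d}{500}+O(\tau^3\sqrt d).$$
Thus $\sqrt\nu\,e_0^\top\hat\theta_{k_0}=\sqrt\nu\,\tau^3+e_0^\top h_{k_0}<0$ for small $\tau$.

**Step 4. Hiding the optimal arm.** Every arm lies in $W$ or in $W^\perp$. Pulls in $W$ therefore leave $e_0^\top\hat\theta_k$ unchanged, and it stays negative until $\tau De_0$ is pulled. Until then, Lemma 2(a) and $\Lambda_k\succeq\nu I$ give
$$(\tau De_0)^\top\tilde\theta_k<\frac{4\tau D\eta|t_k|}{\sqrt\nu}=\frac{4\tau d\,|t_k|}{\sqrt{K\nu}}.$$
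Lemma 2(b) and $\operatorname{tr}(P_W\Lambda_k)\le m\nu+K$ give
$$\max_{w\in W,\ \|w\|\le1}w^\top\tilde\theta_k\ge\frac{|t_k|}{8\sqrt{\nu+4K/d}}.$$
The first bound is at most the second, because $32\tau\sqrt{d^2/K+4d/\nu}\le1$. So $\tau De_0$ is never pulled, whatever $t_k$ is. Each round of Stage 3 has regret $\tau^4D$, which proves the theorem for $\lambda\le d$.

If $\lambda>d$, replace Stages 1 and 2 by one round with arm set $\{e_0\}$. Its reward is negative with probability at least $0.49$. On that event, and the events of Lemma 2(a) and (b), Step 4 applies with $\nu=\lambda$. ∎

## 5 Ensemble Absolute Thompson Sampling

We now show that EATS attains the rate in Theorem 1, and then turn to fixed arm sets.

### 5.1 Regret Analysis

At the standard scale, the mean of the EATS bonus is slightly below the UCB bonus. We use the slack between $b_k$ and $\beta_k$ to recover a constant probability of optimism. The rest follows Abeille and Lazaric (2017), shortened by the fact that the bonus is nonnegative.

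**Theorem 2.** *Let $d\ge4$ and $N,K\ge2$. On every instance, EATS with the standard scale satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\le Cd\sqrt{K(1+d/\ln N)}\,\ln K.$$

*Proof.* **Step 1. Probability of optimism.** For $k\le K$ we have $d\ln k+2\ln K\le\frac34d\ln(kK)$. Since $\beta_k\ge3$, this gives $b_k\le0.92\beta_k$. For i.i.d. standard normals $g_i$, let
$$p=\inf_{N\ge2}\mathbb P\Big(\max_{i\le N}|g_i|\ge0.92\sqrt{2\ln N}\Big).$$
Each probability is positive, and they tend to one as $N\to\infty$. Hence $p>0$.

Let $J_k$ be the largest index, $J_k^0=\max_{\phi\in\mathcal A_k}\phi^\top\hat\theta_k$, and $r_k^\star$ the optimal mean. Condition on a past for which (1) holds at round $k$. Evaluating the index at the optimal arm shows that $J_k\ge r_k^\star$ with probability at least $p$.

**Step 2. Regret of one round.** Write $w_k=\|\phi_k\|_{\Lambda_k^{-1}}$, and let $t_k$ be as in Definition 1. Then
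$$\phi_k^\top\hat\theta_k\le J_k^0\le J_k\le\phi_k^\top\hat\theta_k+|t_k|w_k.$$
Markov's inequality applied to $J_k-J_k^0$ gives $r_k^\star-J_k^0\le p^{-1}\mathbb E[|t_k|w_k\mid\mathcal F_{k-1}]$. Also, $J_k^0-\phi_k^\top\theta^\star\le(|t_k|+\beta_k)w_k$. So the conditional expected regret of the round is at most
$$(1+1/p)\,\mathbb E\big[(|t_k|+\beta_k)w_k\mid\mathcal F_{k-1}\big].$$

**Step 3. Summation.** From $\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}$ we get $\mathbb E\max_i\|\xi_k^i\|^2\le2d+4\ln N$. Hence $\mathbb Et_k^2\le\beta_K^2(2+d/\ln N)$. Cauchy–Schwarz and Lemma 1 bound the sum over rounds by $C\beta_K\sqrt{(1+d/\ln N)\,dK\ln K}$. Failure of (1) adds at most $2$. ∎

Let $\mathcal R_N$ be the smallest worst-case expected regret among $N$-diffuse rules that are not given $\theta^\star$, with any regularizer.

**Corollary 1.** *For $d\ge4$, $K\ge Cd^4$ and every $N\ge2$,*
$$c\,d\sqrt{K\Big(1+\frac d{\ln(NK)}\Big)}\ \le\ \mathcal R_N\ \le\ C\,d\sqrt{K\Big(1+\frac d{\ln N}\Big)}\,\ln K .$$

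*Proof.* The upper bound is Theorem 2. If $d\ge C\ln(NK)$, the lower bound is Theorem 1. Otherwise it follows from the minimax lower bound $cd\sqrt K$, which holds for every learner on the unit ball when $K\ge d^2$ (Lattimore and Szepesvári, 2020, Theorem 24.2). ∎

The two sides differ by a factor $O(\ln^{3/2}K)$, uniformly in $N$. A guarantee of $M\,d\sqrt K$ requires $N\ge e^{cd/M^2}/K$, and $N\ge e^d$ suffices to match UCB.

### 5.2 Fixed Arm Sets

For EATS itself, no special construction is needed.

**Theorem 3.** *Let the arm set be the unit ball and $\|\theta^\star\|=1$. Let $d\ge C\ln(2N)$ and $K\ge Cd\ln K$ with $K\ge2$. If $\gamma_k\ge\gamma\ge2/\sqrt d$ for all $k>K/2$, then EATS satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\ge c\min\{K,\ \gamma d\sqrt K\}.$$
*At the standard scale, the expected regret is therefore at least $c\min\{K,\ d^{3/2}\sqrt{K\ln K/\ln N}\}$.*

*Proof.* Let $P$ project onto $(\theta^\star)^\perp$, and write $R=\mathrm{Regret}(K)$. The regret of a round is at least $\|P\phi_k\|^2/2$, so $\operatorname{tr}(P\Lambda_k)\le d+2R$.

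Call a round $k\ge K/2+1$ *good* if $\min_i\|\xi_k^i\|\ge\sqrt d/2$ and Lemma 2(b) holds for $(\theta^\star)^\perp$. Each such round fails to be good with probability at most $0.02$. So with probability at least $0.9$, there are at least $K/4$ good rounds and (1) holds. Work on this event. We may assume $R\le K/4$, since otherwise we are done.

In a good round $|t_k|\ge\gamma\sqrt d/2$, and
$$s_k:=\|P\tilde\theta_k\|\ge\frac{|t_k|}8\sqrt{\frac{d-1}{d+2R}}\ge|t_k|\sqrt{2/K}.$$
Let $\bar\phi$ be the average of the first $k-1$ arms. Then $\bar\phi^\top\theta^\star\ge\frac12$. Also $\|\bar\phi\|_{\Lambda_k^{-1}}\le\sqrt{2/K}$, because $\Lambda_k\succeq(k-1)\bar\phi\bar\phi^\top$. Since $b_k\le\sqrt{K/2}$, we obtain $|\bar\phi^\top\tilde\theta_k|\le2+s_k$.

The identity $\bar\phi^\top\tilde\theta_k=(\bar\phi^\top\theta^\star)(\tilde\theta_k^\top\theta^\star)+\bar\phi^\top P\tilde\theta_k$ now gives $\|\tilde\theta_k\|\le4+5s_k$. Hence
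$$\|P\phi_k\|=s_k/\|\tilde\theta_k\|\ge\min\{s_k,1\}/9.$$
Summing over good rounds,
$$R\ge cK\min\Big\{1,\ \frac{\gamma^2d^2}{d+2R}\Big\}.$$
If $R\le d$, this gives $R\ge cK$, because $\gamma^2d\ge4$. Otherwise it gives $R\ge c\min\{K,\gamma d\sqrt K\}$. ∎

**Remark 3 (The experiments with $N=d$).** For $N=d$, the extra factor is $\sqrt{d/\ln d}$. Over the dimensions $15\le d\le24$ of the unit ball experiments of Kitamura et al. (2026), it only moves from about $2.35$ to $2.75$. It is thus hard to tell apart from a constant.

One could try to avoid Theorem 3 by lowering the scale. The next result, proved in Appendix B, shows that this fails on another fixed arm set.

**Theorem 4.** *Let $d\ge C\ln^3(NK)$ and $K\ge d^{28}$. For every $\gamma>0$, there is an instance with a fixed arm set on which EATS with $\gamma_k\equiv\gamma$ satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{c\,d^{3/2}\sqrt K}{\ln(NK)}.$$
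*If $\gamma\le c\sqrt d/\ln(NK)$, the instance can be chosen so that the expected regret is at least $cd^{-12}K$.*

## 6 Conclusion

Choosing among $N$ fresh perturbations of the ridge estimate improves the worst-case regret by a factor of order $\sqrt{\min\{\ln N,d\}}$, up to logarithms of $K$. No choice of scale, selection rule or regularizer does better. EATS attains this rate, and it matches UCB only at $N=\exp(\widetilde\Theta(d))$.

On fixed arm sets, our results are tight for EATS at the standard scale and exclude polynomial ensembles at every constant scale. **We have not proved the lower bound on a fixed arm set for arbitrary time-varying or data-dependent scales.** That case remains open.

## A Proofs for Section 4

**Proof of Lemma 2.** Condition on $\mathcal F_{k-1}$. Let $\|v\|\le1$, and let $g$ be an independent standard normal. Applying (2) to $g\sqrt{d/2}\,v$ and averaging over $g$ gives
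$$\mathbb E\exp\big(d(v^\top u_k)^2/4\big)\le N\,\mathbb Ee^{g^2/4}=\sqrt2N.\tag{9}$$

(a) By (9) and Markov's inequality, the failure probability is at most $\sqrt2Ne^{-4L}\le2K^{-4}$.

(b) Let $F$ be a predictable subspace of dimension at least $d/10$. The same Gaussian averaging, now over $F^\perp$, gives
$$\mathbb E\exp\big(d\|P_{F^\perp}u_k\|^2/32\big)\le N(15/16)^{-0.45d}.$$
Hence
$$\mathbb P\big(\|P_Fu_k\|<1/5\big)\le N(15/16)^{-0.45d}e^{-0.03d}\le Ne^{-d/1100}.$$

Put $b=2\operatorname{tr}(P_W\Lambda_k)/m$. The compression of $\Lambda_k$ to $W$ has at least $m/2$ eigenvalues that are at most $b$. Let $F_0$ be the span of the corresponding eigenvectors, intersected with $\hat\theta_k^\perp$. Take $F=\Lambda_k^{-1/2}F_0$, which has dimension at least $d/8-1\ge d/10$.

Choose $v\in F_0$ with $\Lambda_k^{-1/2}v=P_Fu_k$. By Cauchy–Schwarz, $\|v\|_{\Lambda_k^{-1}}\ge\|v\|^2/\|v\|_{\Lambda_k}\ge\|v\|/\sqrt b$. If $\|P_Fu_k\|\ge1/5$, then
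$$|v^\top\tilde\theta_k|=|t_k|\,\|P_Fu_k\|\,\|v\|_{\Lambda_k^{-1}}\ge\frac{|t_k|\,\|v\|}{5\sqrt b}.$$
Since $v\in W$ and $5\sqrt2<8$, the claim follows.

(c) Fix a unit vector $v$ and a set $S$ of $n$ rounds. Iterating (9) gives
$$\mathbb P\Big(\sum_{k\in S}(v^\top A_ku_k)^2>16n\eta^2\Big)\le(\sqrt2N)^n(NK)^{-4n}.$$
Take a union bound over at most $K^n$ sets and over a $\frac14$-net of the sphere of size at most $9^d\le9^n$. The total is at most $(13/K^3)^n\le1/K$. Passing from the net to the sphere costs a factor $2$ in the quadratic form, and $\sqrt{32}<6$. Deleting rows cannot increase the norm. ∎

## B Proofs for Section 5

**Proof of Theorem 4.** As before, $\tau$ is a small constant, $O(\cdot)$ does not depend on $\tau$, and $C$ is chosen after $\tau$. We may assume $\eta\le\tau^{12}/L$.

If $\gamma>\tau^7\sqrt d/L$, apply Theorem 3.

If $\gamma<1/d$, use the arms $\{0,e_1\}$ with $\theta^\star=e_1/2$ and standard normal noise. EATS pulls $e_1$ first. With probability at least $0.06$ the reward is below $-1$, so the estimate is below $-1/2$. With probability $1-O(1/K)$ all bonuses are $O(\sqrt L/d)$. On both events $e_1$ is never pulled again, and the regret is $(K-1)/2$.

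It remains to treat $1/d\le\gamma\le\tau^7\sqrt d/L$. We show that the regret is at least $d^{-12}K/2\ge d^{3/2}\sqrt K$ with probability at least $1/2$. The learner will create the error $Z$ of Theorem 1 through its own pulls, and will then settle on a suboptimal arm.

**The instance.** Let $X=\{e_0,e_1\}^\perp$ and $m=d-2$. Set
$$n=d^3,\quad s=d^{-6},\quad \Gamma=\gamma\sqrt m,\quad a=\frac\tau{\sqrt n},\quad \rho=\frac{\tau^4}{\eta\sqrt n},\quad \omega=\frac{n\rho^2}m,$$
$$\zeta=\tau^{-3}\eta\Gamma,\qquad \sigma=\frac{\zeta}{\rho\sqrt n},\qquad \mu=\rho\Gamma(1-\omega/8).$$
Direct substitution gives $\tau^8/L\le\omega\le2\tau^8/L$ and $a\le n^{-1/2}\le\rho\le1/2$, as well as
$$\sigma\le\min\{1,\tau^8\zeta\},\quad \gamma\sqrt L=O(\tau^3\zeta),\quad \zeta\le\tau\omega\Gamma,\quad \frac{\rho\sqrt n\,\zeta}\Gamma=\tau,$$
$$d^{-2}\le\zeta/d\le\rho\Gamma\le\min\{\zeta,\ \tau^4\gamma/\sqrt d\}.$$

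Let $\theta^\star=se_0+2\mu e_1$. The arm set consists of:

- the sphere $\mathcal B=\{ae_0+x:x\in X,\ \|x\|=\rho\}$, with $\mathcal N(0,\sigma^2)$ noise;
- the two arms $\phi^-=e_1/2$ and $\phi^+=e_1/2+se_0$, without noise.

The arm $\phi^+$ is optimal, and every other pull has regret at least $s^2$.

At the start of a round, let $j$ count the earlier pulls from $\mathcal B$, and let $l$ count the other pulls. Call the round *regular* if $j\le n$ and $\phi^+$ has been pulled at most $n$ times. All estimates below concern regular rounds. Define $G$ as in Theorem 1, and let $S=\sum_ix_i\varepsilon_i$ and $M=\sum_ix_i$, summed over the earlier pulls from $\mathcal B$. We call $\hat\theta\pm\gamma\Lambda^{-1/2}\xi^i$ the *candidates*, and write $\tilde\theta$ for any of them.

**Step 1. Concentration.** Put $F^2=\operatorname{tr}(P_X\Lambda^{-1})$. By Gaussian concentration and a union bound, with probability $1-O(1/K)$, all samples in all rounds satisfy
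$$\|\xi^i\|\le2\sqrt m,\qquad \|P_X\Lambda^{-1/2}\xi^i\|=F+O(\sqrt L),\qquad |v^\top\Lambda^{-1/2}\xi^i|=O(\sqrt L)\|v\|_{\Lambda^{-1}}$$
for $v\in\{e_0,e_1,S,M\}$. We also assume the event of Lemma 2(c), with $A_k=P_X\Lambda_k^{-1/2}$ and this $n$.

Doob's inequality over the first $n$ pulls from $\mathcal B$ gives, with probability at least $0.9$ and uniformly in $j\le n$,
$$\|S\|=O(\zeta),\qquad \Big|a\sum_i\varepsilon_i\Big|=O(\tau\sigma),\qquad \rho^2\sum_i\varepsilon_i^2=\zeta^2\big(j/n+O(n^{-1/2})\big).$$

**Step 2. The estimate.** The matrix $\Lambda$ is within $sn=d^{-3}$ of the block diagonal matrix $(I+G^\top G)\oplus(1+l/4)$. Both dominate $I$, so their inverses are also within $d^{-3}$. Using $\hat\theta=\theta^\star+\Lambda^{-1}(G^\top\varepsilon-\theta^\star)$, we get
$$\hat\theta=h+\frac{2\mu l}{l+4}e_1+O(d^{-2}\rho\Gamma),\qquad h=(I+G^\top G)^{-1}G^\top\varepsilon,\qquad \|h\|=O(\zeta).\tag{10}$$
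The Woodbury identity and $\|GP_X\|_F^2=j\rho^2$ give
$$m-j\rho^2-O(d^{-2})\le F^2\le m-\frac{j\rho^2}{1+\|G\|^2}+O(d^{-2}).\tag{11}$$

So every candidate has $\|P_X\tilde\theta\|=\gamma F+O(\zeta)\in[\Gamma/2,2\Gamma]$. A pull from $\mathcal B$ therefore has
$$x=\alpha'P_X\tilde\theta,\qquad \alpha'\in[\rho/(2\Gamma),\ 2\rho/\Gamma],$$
for the selected candidate. By Lemma 2(c),
$$\|G\|\le\tau+\frac{2\rho}\Gamma\,O\big(\sqrt n\,\zeta+\eta\sqrt n\,\Gamma\big)=O(\tau).$$
Consequently $\|h-S\|=O(\tau^2\zeta)$ and $\|M\|=O(\tau\sqrt n)$.

**Step 3. The bias.** A pull from $\mathcal B$ with noise $\varepsilon_k$ changes $\|S\|^2$ by $\rho^2\varepsilon_k^2+2\varepsilon_kx^\top S$. It changes $M^\top S$ by $x^\top S+\varepsilon_kx^\top(M+x)$.

For $v\in\{S,M\}$, Steps 1 and 2 give $|x^\top v|=O(\tau/\sqrt n)\|v\|$. The coefficients of $\varepsilon_k$ in the two increments are thus $O(\tau\zeta/\sqrt n)$ and $O(1)$. Both are known before $\varepsilon_k$ is drawn. Truncate them at these bounds and apply Doob's inequality. Outside an event of probability $0.1$, the two noise sums are $O(\sigma\tau\zeta)$ and $O(\sigma\sqrt n)$, uniformly in $j\le n$.

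The first of these bounds gives $\|S\|^2=\zeta^2(j/n+O(\tau^2))$. Hence $x^\top S=\alpha'\zeta^2(j/n+O(\tau^2))$. Summing and using the second bound, we find
$$M^\top S\ge\frac{\tau\zeta\sqrt n}{2000}\qquad\text{whenever }j\ge n/20 .$$
For such $j$,
$$e_0^\top h=a\sum_i\varepsilon_i-aM^\top S-e_0^\top G^\top G(h-S)\le-\frac{\tau^2\zeta}{2000}+O(\tau^4\zeta).$$
The perturbation of this coordinate is $O(\gamma\sqrt L)=O(\tau^3\zeta)$. So every candidate has $e_0^\top\tilde\theta<0$ and strictly prefers $\phi^-$ to $\phi^+$. Thus $\phi^+$ is not pulled in a regular round with $j\ge n/20$.

**Step 4. All rounds are regular.** The largest index in $\mathcal B$ is $J=\rho\gamma F+O(\rho\zeta)$. By (11),
$$1-\frac{\omega j}n-O(\tau\omega)\ \le\ \frac J{\rho\Gamma}\ \le\ 1-\frac{\omega j}{4n}+O(\tau\omega).\tag{12}$$

Suppose first that $l\ge n$. Then $\|e_1\|_{\Lambda^{-1}}=O(n^{-1/2})$, so by (10) the indices of $\phi^\pm$ are at most $\rho\Gamma(1-\omega/8+O(\tau\omega))$. This is below $J$ when $j<n/20$. Together with Step 3, it shows that $\phi^+$ can be pulled in a regular round only when $l<n$.

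It remains to show that $\mathcal B$ is not pulled when $j=n$. The first $n$ rounds are regular. With probability at least $0.99$, in at least half of them
$$|(\phi^-)^\top\Lambda^{-1/2}\xi^1|\ge\tfrac12\|\phi^-\|_{\Lambda^{-1}}\ge\frac1{2\sqrt{l+4}}.$$
If $l<\sqrt d$ in such a round, the index of $\phi^-$ exceeds $2\rho\Gamma\ge J$, so $l$ increases. Hence $l\ge\sqrt d$ by the time $j=n$.

From then on, (10) and the nonnegativity of the bonus show that the index of $\phi^-$ is at least $\rho\Gamma(1-\omega/8-O(\tau\omega))$. By (12), this exceeds $J$ when $j=n$.

By induction, every round is regular and $\phi^+$ is pulled at most $n$ times. The regret is therefore at least $s^2(K-n)\ge d^{-12}K/2$. The events used hold together with probability at least $1/2$. ∎
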